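# Depth Limits on the Gaussianity of Wide Hybrid Quantum-Classical Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid network alternates quantum circuits with classical layers of independent Gaussian weights. Under an orthogonality condition, its connected four-point function is known to be $O(1/m)$, where the width $m$ counts the measured observables and can be exponential in the number of qubits. We determine how small this function can be made with $\Omega\ge2$ independently initialized layers and $N\ge2$ classical neurons per layer. Qubit numbers, feature maps, ansätze and observables are arbitrary. For networks with bounded signal-to-bias ratio that target the radial basis function kernel on bit strings of length at least $C\log N$, the least possible sum of the four-point function and the squared error of the two-point function is of order
$$\min\left\{\frac{\Omega}{N},\ \frac{1}{\log(2+N/\log\Omega)}\right\}.$$
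The quantum width does not enter. For networks that measure all Pauli strings on pure states, we also prove an inequality with asymptotically optimal constants. It shows that, on a finite input set, the Gaussian processes reachable by adding qubits at fixed $\Omega$ and $N$ are exactly those with ultrametric covariance.

## I. Introduction

Much of the analytic theory of quantum machine learning rests on limits in which a randomly initialized model becomes a Gaussian process [1–3]. Liu, Tacchino, Glick, Jiang and Mezzacapo [1] proposed such a limit for hybrid networks, in which measured expectation values pass through a classical layer and are then encoded into the next circuit. Their Theorem 5 bounds the connected four-point function by $O(1/m)$, provided that the quantum outputs obey an orthogonality condition. Since $m$ can be $4^n$ on $n$ qubits, this suggests that a modest number of qubits could make a deep network almost exactly Gaussian.

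For classical networks with coordinatewise activations tuned to criticality, the four-point function grows as depth divided by width [4–7]. The same is true of linear networks [8]. For a fixed activation and depth, Favaro et al. [9] proved that the inverse-width rate of Gaussian approximation is optimal. These results do not constrain a quantum layer, which may apply any function to all incoming neurons and return exponentially many features.

The closest general setting is that of deep Gaussian processes. Pleiss and Cunningham [10] showed that such a process is Gaussian exactly when its last conditional kernel is deterministic, and Kozdoba and Mannor [11] found non-Gaussian limits at infinite depth. We know of no earlier quantitative lower bound on the four-point function that is uniform over the maps applied between layers.

In this paper we prove such bounds and construct networks that attain them. We begin at the largest width, $m=4^n$. There the four-point function can be exponentially small in $n$ for ultrametric kernels, which describe a tree of nested clusters. For every other kernel it stays bounded away from zero, however many qubits are added.

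We then allow arbitrary observables, assuming a bounded signal-to-bias ratio, and find the optimal rate for the radial basis function (RBF) kernel on inputs of at least $C\log N$ bits. Up to depth about $N/\log N$, no architecture beats the classical depth-to-width law. Past that depth an error-correcting architecture does beat it, and a Gaussian limit survives whenever $\log\Omega=o(N)$.

The theorem of Ref. [1] is conditional, and our results do not contradict it. They bound the widths at which its hypothesis can hold.

Section II defines the model. Section III treats maximal width, Section IV treats general networks, and Section V describes the optimal architectures. All proofs are in the Supplemental Material (SM).

## II. Hybrid networks at finite depth

We use the model of Ref. [1] on a finite input set $\mathcal X$, with $\Omega,N\ge2$ throughout. Layer $\omega=1,\dots,\Omega$ encodes its argument into a quantum state, applies a random ansatz $U^\omega$, and returns the expectation values $z^Q_{\omega,j}$ of $m_\omega$ observables. It then forms the preactivations
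$$z_{\omega,i}(x)=\sum_{j=1}^{m_\omega}W^\omega_{ij}\,z^Q_{\omega,j}(x)+b^\omega_i,\qquad i=1,\dots,N,$$
with $W^\omega_{ij}\sim\mathcal N(0,C_W^\omega/m_\omega)$ and $b_i^\omega\sim\mathcal N(0,C_b^\omega)$. The ansätze, weights and biases are mutually independent.

The argument of the first layer is $x$, and that of layer $\omega+1$ is $z_\omega(x)\in\mathbb R^N$. We absorb the activation into the feature map, which may be any measurable function.

Define the layer kernels
$$g_\omega(x,y)=\frac{C^\omega_W}{m_\omega}\sum_j z^Q_{\omega,j}(x)\,z^Q_{\omega,j}(y),\qquad G_\omega=C_b^\omega+g_\omega .$$
Given its quantum outputs, the neurons of layer $\omega$ are independent Gaussian processes with covariance $G_\omega$. The output two-point function is therefore $C_b^\Omega+K$, where $K=\mathbb E\,g_\Omega$. The connected four-point function of two output neurons is
$$V(x,y)\equiv\mathbb E_{\rm conn}\big(z_{\Omega,1}(x)z_{\Omega,1}(y)z_{\Omega,2}(x)z_{\Omega,2}(y)\big)=\operatorname{Var}g_\Omega(x,y).$$
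This is one of the correlators bounded in Ref. [1]. We write $V_*=\max_{x,y}V(x,y)$.

A network that ignores its input has $V_*=0$. Any lower bound on $V$ must therefore involve the kernel $K$ that the network produces.

## III. Theory at maximal width

### A. An obstruction from three inputs

A layer has *maximal width* if it encodes into pure states of $n$ qubits and measures all $4^n$ Pauli strings. Completeness of the Pauli basis gives, for every unitary ansatz,
$$g_\omega(x,y)=2^{-n}C_W^\omega\,|\langle\phi_x|\phi_y\rangle|^2 ,$$
where $\phi_x$ and $\phi_y$ are the encoded states. A *fidelity network* has maximal width in every layer, with $C_W^\omega=2^n$ and $C_b^\omega=1$. Our first bound needs only the following property of maximal-width layers.

**Definition 1 (Balanced layer).** A layer is balanced if, almost surely, $G_\omega(x,x)$ is positive and the same for all $x$, and $G_\omega(x,y)\ge0$ for all $x,y$.

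**Definition 2 (Ultrametric kernel).** A symmetric kernel $T$ is ultrametric if $T(x_1,x_3)\ge\min\{T(x_1,x_2),T(x_2,x_3)\}$ for all $x_1,x_2,x_3$.

**Theorem 1 (Non-Gaussianity from the ultrametric defect).** Suppose that $rN\ge1$ of the layers $1,\dots,\Omega-1$ are balanced. For any three inputs, put $\bar V=\frac12[V(x_1,x_2)+V(x_2,x_3)]$. Then
$$\Delta\equiv\min\{K(x_1,x_2),K(x_2,x_3)\}-K(x_1,x_3)\le\Big(1+\frac{3}{\sqrt{2r}}\Big)\sqrt{\bar V}.$$
The factor in parentheses cannot be replaced by a number smaller than $\max\{1,\,3/\sqrt{e^{2r}-1}\}$. It is thus asymptotically optimal both as $r\to0$ and as $r\to\infty$.

The inequality does not involve the number of qubits. It is also unchanged by a rescaling of the output, so it remains meaningful when the signal is exponentially small.

### B. The Gaussian limits

There is no further obstruction.

**Theorem 2 (Ultrametric kernels at any depth).** Let $T:\mathcal X^2\to[0,1]$ be ultrametric, with unit diagonal and $J+1$ distinct values. For every integer $b\ge1$ there is a fidelity network with $O(Jb+\log|\mathcal X|)$ qubits per layer such that
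$$\Pr[g_\Omega(x,y)\ne T(x,y)]\le5\Omega\,2^{-b}\qquad\text{for all }x,y.$$
In particular, $V_*\le5\Omega\,2^{-b}$.

**Corollary (Limits of many qubits).** Fix $\mathcal X$, $\Omega$ and $N$. The Gaussian processes that are limits in law of fidelity networks are exactly those with $N$ independent centered components of covariance $1+T$, where $T:\mathcal X^2\to[0,1]$ is ultrametric with unit diagonal.

For example, a kernel that decreases strictly with distance is not ultrametric on three collinear points. Already at $\Omega=2$, adding qubits to a fidelity network cannot produce the corresponding Gaussian process.

## IV. Theory of general hybrid networks

With arbitrary observables, a layer can also store information in the variance $G_\omega(x,x)$. This changes the answer at large depth.

**Definition 3 (Gain).** A network has gain at most $\beta$ if, in every layer, $C_b^\omega=1$ and $(C_W^\omega/m_\omega)\sum_j(z^Q_{\omega,j})^2\le\beta$ for every value of the layer's argument and ansatz.

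Any positive bias variance can be rescaled to one, so $\beta$ bounds the signal-to-bias ratio. Observables of norm at most one and $C_W^\omega\le\beta$ give gain at most $\beta$ at any width. Fidelity networks have gain one.

We take $\mathcal X=\{0,1\}^d$ and the RBF target $T(x,y)=\exp(-|x-y|^2/d)$. With natural logarithms, put
$$B=\max_{x,y}|K(x,y)-T(x,y)|,\qquad \Lambda=\log\Big(2+\frac N{\log\Omega}\Big),\qquad\rho=\min\Big\{\frac\Omega N,\frac1\Lambda\Big\}.$$

**Theorem 3 (The optimal depth law).** For each $\beta\ge1$ there are constants $\gamma,C>0$ such that the following hold for all $\Omega,N\ge2$.

(a) Let $d\ge C\Lambda$. Every network of gain at most $\beta$ with $B^2\le\gamma/\Lambda$ has $V_*\ge\gamma\rho$.

(b) For every $d$, some network of gain at most one has $B\le C\rho$ and $V_*\le C\rho$.

Consequently, for $d\ge C\Lambda$, the infimum of $B^2+V_*$ over networks of gain at most $\beta$ is $\Theta(\rho)$.

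The theorem has several consequences.

- **Optimal non-Gaussianity.** When $\rho$ is small, the networks in (b) meet the accuracy requirement of (a). Thus $\rho$ is the optimal order of the four-point function itself.
- **Usable width.** Under the hypotheses of (a), a bound $V_*=O(1/m)$ forces $m=O(N/\Omega+\log N)$. The large-width estimate of Ref. [1] cannot hold beyond this width for any ensemble of ansätze, including Haar-random ones.
- **Maximal depth.** In the same setting, $B^2+V_*$ can tend to zero if and only if $N/\log\Omega\to\infty$. For large $N$, the optimal error is of order $1/\log N$ throughout $N\le\Omega\le e^{\sqrt N}$.
- **Other models.** The lower bounds in Theorems 1 and 3 use only that each layer's features are bounded measurable functions of its argument and its own randomness. They apply equally to expectation values of noisy circuits and to classical networks with bounded nonlinearities, coordinatewise or not.

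## V. Optimal architectures

**Angle network.** This fidelity network attains the rate $\Omega/N$. Its first layer encodes each input bit as $|0\rangle$ or $\cos\alpha|0\rangle+\sin\alpha|1\rangle$, where $\cos^2\alpha=e^{-\varepsilon/d}$ and $\varepsilon$ is small. Each later layer encodes $u\in\mathbb R^N$ as
$$\bigotimes_{i=1}^N\big(\cos(\alpha_\omega u_i)|0\rangle+\sin(\alpha_\omega u_i)|1\rangle\big).\tag{1}$$
We take $\alpha_\omega^2=1/(2N)$ for $\omega<\Omega$ and $\alpha_\Omega^2=1/(2N\varepsilon)$. The hidden layers then act almost linearly, as in Refs. [8, 12].

**Register network.** This network attains the rate $1/\Lambda$, using one qubit and one observable in each intermediate layer. Let $Q=N/\log\Omega$ be large, let $k=\lfloor\frac14\log_2Q\rfloor$, and set $C_W^\omega=C_b^\omega=1$.

1. The first layer prepares $|x\rangle$ and a $k$-qubit register. Its ansatz contains each CNOT from an input bit to a register bit independently with probability $(1-e^{-1/d})/2$. Read the register as an integer $s\in\{0,\dots,2^k-1\}$. A controlled rotation gives a further qubit the expectation value $\langle Z\rangle=\sqrt{s/2^k}$, which is the only output.
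2. Each later layer decodes $s$ as the allowed integer nearest to $2^k(|u|^2/N-1)$. Intermediate layers prepare the same one-qubit state again and measure $Z$.
3. The last layer prepares $|s\rangle$ and measures $Z_1,\dots,Z_k$.

The random parities are the sketch of Kushilevitz, Ostrovsky and Rabani [13]. Decoding and re-encoding at every step is the usual strategy for a chain of noisy channels [14].

If $d\le k$, the register can carry $x$ itself. A final product encoding then gives $T$ exactly unless a decoding error occurs, and the error is $o(\rho)$ as $Q\to\infty$. The condition $d\ge C\Lambda$ in Theorem 3 is therefore necessary up to its constant.

## VI. Conclusions and open problems

In the settings above, the Gaussianity of a deep hybrid network is limited by its classical layers. At maximal width, adding qubits removes the non-Gaussianity only for ultrametric kernels. For the RBF kernel at bounded gain, the best rate is $\rho$ regardless of the quantum width. Three questions remain open.

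- **Tangent kernels.** The kernel $g_\Omega$ is the last layer's weight contribution to the neural tangent kernel, up to normalization. Does the full hybrid tangent kernel obey the same lower bound?
- **Correlated initialization.** Our proofs need independent Gaussian weights and independent ansätze. Orthogonal weights and parameters shared between layers are not covered.
- **Growing gain.** We have not determined the optimal dependence on $\beta$ when it grows with $N$.

# Supplemental Material

## S1. Details on a single classical layer

Fix $\omega<\Omega$. Let $\mathcal F_\omega$ be generated by $U^1,\dots,U^\omega$ and by the weights and biases of the layers before $\omega$.

Feed a vector $u\in\mathbb R^N$ into layer $\omega+1$, and let $\Psi(u)$ be the resulting vector $(C_W^\Omega/m_\Omega)^{1/2}z^Q_\Omega$. We regard $\Psi(u)$ as an element of the Hilbert space of square-integrable functions of the later randomness. The map $\Psi$ is bounded, and $\|\Psi(u)\|^2\le\beta$ if the gain is at most $\beta$.

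Let $\xi,\xi'$ be standard Gaussian vectors in $\mathbb R^N$ with coordinatewise correlation $c$. For $p,q>0$, let $H(p,q,c)$ and $v(p,q,c)$ be the mean and the variance of
$$F=\langle\Psi(p\xi),\Psi(q\xi')\rangle .$$
Put $p_x=G_\omega(x,x)^{1/2}$ and $c_{xy}=G_\omega(x,y)/(p_xp_y)$. We use only layers in which $p_x>0$. Write
$$M_\omega(x,y)=H(p_x,p_y,c_{xy}),\qquad v_\omega(x,y)=v(p_x,p_y,c_{xy}).$$

By independence of the layers, $M_\omega=\mathbb E[g_\Omega\mid\mathcal F_\omega]$. Moreover, $v_\omega$ is the conditional variance of the martingale increment obtained by revealing $W^\omega$ and $b^\omega$. Martingale increments are orthogonal, so for each pair of inputs
$$\mathbb EM_\omega=K,\qquad\operatorname{Var}M_\omega\le V,\qquad\sum_\omega\mathbb E\,v_\omega\le V.\tag{S1}$$

The next lemma combines three standard tools: the Hermite expansion of a layer [15], the Cramér–Rao inequality, and its finite-difference form [16].

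**Lemma S1.**

(i) $H(p,q,\cdot)$ is a power series that converges absolutely on $[-1,1]$. Its coefficients are nonnegative if $p=q$. If $\|\Psi\|^2\le\beta$, then $|\partial_c^2H|\le2\beta/(1-|c|)^2$.

(ii) For $|c|<1$, $\ (1-c^2)\,|\partial_cH|\le\sqrt{2Nv}$.

(iii) If $|c|<1$, $\delta\le1/10$ and $|p'/p-1|\le\delta\sqrt{1-c^2}$, then
$$|H(p',q,c)-H(p,q,c)|\le e^{25N\delta^2}\sqrt{v(p,q,c)}.$$

*Proof.* (i) Let $\Psi_{p,\nu}$ be the component of Hermite degree $\nu$ of $\xi\mapsto\Psi(p\xi)$. Mehler's formula gives
$$H=\sum_{\nu\ge0}\langle\Psi_{p,\nu},\Psi_{q,\nu}\rangle\,c^\nu .$$
By Cauchy–Schwarz, the absolute values of the coefficients sum to at most $\sup\|\Psi\|^2$. Cauchy's estimate on the disc of radius $1-|c|$ about $c$ bounds the second derivative.

(ii) The derivative $\partial_cH$ is the covariance of $F$ with the score of the parameter $c$. The score has variance
$$\frac N2\Big[\frac1{(1+c)^2}+\frac1{(1-c)^2}\Big]\le\frac{2N}{(1-c^2)^2}.$$
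Apply Cauchy–Schwarz.

(iii) Put $\lambda=p'/p$. Let $\Sigma$ and $\Sigma'$ be the $2\times2$ covariances of one neuron for $(p,q,c)$ and $(p',q,c)$. Write the eigenvalues of $\Sigma^{-1}\Sigma'$ as $s_1^2,s_2^2$ with $s_i>0$. The determinant and trace give
$$s_1s_2=\lambda,\qquad(s_1-s_2)^2=\frac{(\lambda-1)^2}{1-c^2}\le\delta^2 .$$
The number $\sqrt\lambda$ lies between $s_1$ and $s_2$ and within $\delta$ of one. Hence $|s_i-1|\le2\delta$ and $|s_i^2-1|\le5\delta$. The likelihood ratio $\mathcal L$ of all $N$ neurons therefore satisfies
$$\mathbb E\mathcal L^2=\prod_{i=1}^2\big[1-(s_i^2-1)^2\big]^{-N/2}\le e^{50N\delta^2}.$$
The difference of the two means is $\mathbb E[(F-\mathbb EF)\mathcal L]$, and Cauchy–Schwarz finishes the proof. ∎

## S2. Details on maximal width

### A. The inequality in Theorem 1

Fix a balanced layer and condition on $\mathcal F_\omega$. All $p_x$ are equal, so the three pairs share one function $H(c)$. By Lemma S1(i), it is nondecreasing and convex on $[0,1]$.

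Let $c\le c'$ be the correlations of the pairs $(x_1,x_2)$ and $(x_2,x_3)$ in increasing order, and let $v,v'$ be the corresponding conditional variances. Let $c''$ be the correlation of $(x_1,x_3)$. We claim that
$$H(c)-H(c'')\le\tfrac32\sqrt{N(v+v')}.\tag{S2}$$

This is trivial if $c''\ge c$, which includes the case $c=1$. Otherwise put $a=1-c^2$ and $a'=1-c'^2\le a$. Positivity of the correlation matrix gives $c''\ge cc'-\sqrt{aa'}$. Also $c(1-c')\le a'/2\le(a+a')/4$. Hence
$$c-c''\le c(1-c')+\tfrac12(a+a')\le\tfrac34(a+a').$$
Convexity and Lemma S1(ii) give
$$H(c)-H(c'')\le\tfrac34\big[aH'(c)+a'H'(c')\big]\le\tfrac34\sqrt{2N}\,\big(\sqrt v+\sqrt{v'}\big),$$
where the term $a'H'(c')$ is omitted if $c'=1$. This proves (S2).

We now take expectations. If $X_1,X_2$ are centered, then $\mathbb E\min\{X_1,X_2\}=-\frac12\mathbb E|X_1-X_2|$. Since $H(c)$ is the smaller of $M_\omega(x_1,x_2)$ and $M_\omega(x_2,x_3)$, Eq. (S1) yields
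$$\mathbb E[H(c)-H(c'')]\ge\Delta-\sqrt{\bar V}.$$
By (S1) again, some balanced layer has $\mathbb E(v+v')\le2\bar V/(rN)$. For that layer, (S2) and Jensen's inequality give $\Delta-\sqrt{\bar V}\le3\sqrt{\bar V/(2r)}$. ∎

Optimality of the constants is proved in Sec. S4 C.

### B. Proof of Theorem 2

The case $J=0$ is trivial. Let $\kappa_0<\dots<\kappa_J=1$ be the values of $T$. Say that a pair has *level* $i$ if $T(x,y)=\kappa_i$.

Suppose that a layer assigns labels $L_0,\dots,L_J$ to each input. Call the labels *correct* for a pair of level $i$ if $L_s(x)=L_s(y)$ holds exactly for $s\le i$. For a probability vector $\pi$, the states
$$\sum_{s=0}^J\sqrt{\pi_s}\,|s\rangle|L_s\rangle$$
then have fidelity $(\pi_0+\dots+\pi_i)^2$. Any sequence of fidelities $0\le F_0\le\dots\le F_J=1$ can be obtained in this way.

Put $\eta=2^{-b}$. In the last layer take $F_i=\kappa_i$. In all earlier layers take $F_i=1-\frac12\eta^{4i}$ for $i<J$.

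By ultrametricity, $T(x,y)\ge\kappa_s$ is an equivalence relation. The first layer uses its classes as the labels $L_s$, and these are correct. Every later layer reads only the first neuron $u_1$ and computes the digits
$$d_s=\lfloor u_1/\eta^{2s-1}\rfloor\bmod\eta^{-2},\qquad s=1,\dots,J.$$
It uses the labels $L_s=(d_1,\dots,d_s)$, padded with zeros. The stated number of qubits suffices.

Suppose that the labels of a level-$i$ pair are correct in one layer. If $i=J$, the two preactivations coincide and the next labels are correct. If $i<J$, their first coordinates differ by $\eta^{2i}\xi$ with $\xi\sim\mathcal N(0,1)$. Their midpoint is Gaussian with variance at least one. It is independent of $\xi$, because the two coordinates have equal variances. There are two ways to fail.

- *One of the first $i$ digits differs.* The grids are nested, so a point of $\eta^{2i-1}\mathbb Z$ must lie between the two values. The density of the midpoint modulo $\eta^{2i-1}$ is at most $2/\eta^{2i-1}$. This event has probability at most $2\eta\,\mathbb E|\xi|\le2\eta$.
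- *Digit $i+1$ agrees.* This is impossible if $1\le|\xi|/\eta\le\eta^{-2}-1$. The complementary event has probability at most $\eta+2\eta$.

A union bound over the layers proves the theorem. ∎

### C. Proof of the corollary

The outputs of a fidelity network are conditionally Gaussian with variance two, so their moments are bounded uniformly. Convergence in law to a Gaussian process therefore implies that $K$ converges and $V_*\to0$. Theorem 1 shows that the limit of $K$ is ultrametric. Distinct neurons are uncorrelated, and hence independent in the limit.

Conversely, Theorem 2 gives $g_\Omega\to T$ in probability as $b\to\infty$. This implies convergence in law to the stated process. ∎

## S3. Details on the depth law: the lower bound

We will find two distant inputs that some layer cannot tell apart, although the target kernel distinguishes them. The argument is in the spirit of one-way lower bounds for estimating Hamming distance [17]. In this section, implied constants depend only on $\beta$.

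### A. Choosing a layer

Put
$$R=\sqrt{1+\beta},\qquad\delta=\min\Big\{\frac1{10},\sqrt{\frac{\log\Omega}{50N}}\Big\},\qquad k=\lceil C_1\Lambda\rceil,\qquad\epsilon=\sqrt{128/k},$$
where $C_1$ is a sufficiently large constant. We have $\Lambda\ge\log2$, $\log(1/\delta)\le4\Lambda$ and $e^{25N\delta^2}\le\sqrt\Omega$. The hypothesis on $d$ lets us assume $d\ge k$.

Embed $\{0,1\}^k$ in $\{0,1\}^d$ by repeating each bit $\lfloor d/k\rfloor$ times and padding with zeros. From now on all inputs lie in this smaller cube. On it,
$$T(x,y)=\exp(-\kappa|x-y|^2/k)\quad\text{for some }\kappa\in[\tfrac12,1].$$

Define the cost
$$A(x,y)=\big(M_\omega(x,y)-T(x,y)\big)^2+\Big(\Omega+\frac Nk\Big)v_\omega(x,y).$$
Average it over the network, a uniform layer $\omega<\Omega$, and uniform $x,y$. By (S1), the result is at most
$$\bar A\equiv B^2+3V_*+\frac{2N}{\Omega k}V_* .$$
Fix a layer and a realization of $\mathcal F_\omega$ for which $\mathbb E_{x,y}A\le\bar A$. We will show that $\bar A$ is at least of order $1/k$.

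### B. Geometry of the layer

The vectors $f_x=\big(1,(C_W^\omega/m_\omega)^{1/2}z^Q_\omega(x)\big)$ have Gram matrix $G_\omega$ and lengths $p_x\in[1,R]$. Put $e_x=f_x/p_x$. The first coordinate of $e_x$ is $1/p_x\ge1/R$. Hence $1+c_{xy}=\frac12|e_x+e_y|^2\ge2/R^2$, and
$$1-c_{xy}^2\ge|e_x-e_y|^2/R^2.\tag{S3}$$

Let $t$ be the smallest radius for which a closed ball centered at some $e_o$ contains $e_x$ for at least $1/64$ of the inputs $x$. By minimality,
$$\Pr_y\big[\,|e_x-e_y|<t\,\big]<1/64\qquad\text{for every }x.\tag{S4}$$
Let $\mathcal S$ consist of the inputs in this ball with $\mathbb E_yA(x,y)\le128\bar A$. Markov's inequality gives $|\mathcal S|\ge2^k/128$.

### C. Two similar inputs

Assume first that $t>0$. For $x\in\mathcal S$, the vector $a_x=(e_x-e_o)/t$ lies in the unit ball. Let $n_y$ be the unit vector along $e_y-e_o$, or zero if $e_y=e_o$. Define the seminorm
$$\|a\|_*^2=\mathbb E_y\langle a,n_y\rangle^2.$$

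The unit ball has an $\epsilon$-net in this seminorm with at most $\frac43e^{8/\epsilon^2}$ points. This is the dual Sudakov estimate [18], whose proof we recall. A standard Gaussian vector has mean square seminorm at most one. The symmetric set $Z=\{a:\|a\|_*\le2\}$ therefore has Gaussian measure at least $3/4$. If points $a_i$ of the unit ball are more than $\epsilon$ apart in the seminorm, the sets $Z+4a_i/\epsilon$ are disjoint. By symmetry of $Z$, each has measure at least $\frac34e^{-8/\epsilon^2}$. A maximal separated set is the required net.

Partition $\mathcal S$ according to three pieces of data:

- the first coordinate of $a_x$, in intervals of length $\delta/R^2$;
- the value of $|a_x|^2$, in intervals of length $\epsilon$;
- a net point nearest to $a_x$.

There are at most $8R^2e^{k/16}/(\delta\epsilon)$ cells, which is less than $e^{k/8}/128$ when $C_1$ is large. Some cell therefore has more than $2^ke^{-k/8}$ elements. By Hoeffding's inequality, this exceeds the volume of a Hamming ball of radius $k/4$. We obtain $x,x'\in\mathcal S$ that differ in more than $k/4$ bits and satisfy
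$$\Big|\frac1{p_x}-\frac1{p_{x'}}\Big|\le\frac{\delta t}{R^2},\qquad\big||a_x|^2-|a_{x'}|^2\big|\le\epsilon,\qquad\|a_x-a_{x'}\|_*\le2\epsilon.\tag{S5}$$

If $t=0$, treat $\mathcal S$ as a single cell. We then obtain inputs differing in more than $k/4$ bits with $e_x=e_{x'}$, and hence $f_x=f_{x'}$.

### D. A third input that separates them

For uniform $y$, the difference $|x-y|^2-|x'-y|^2$ is a sum of more than $k/4$ independent signs. The Paley–Zygmund inequality, applied to its square, shows that its modulus is at least $\sqrt k/4$ with probability at least $3/16$. For such $y$,
$$|T(x,y)-T(x',y)|\ge\frac1{8e\sqrt k}.\tag{S6}$$

By Markov's inequality, (S4) and (S5), each of the following three conditions fails with probability at most $1/32$:
$$A(x,y)+A(x',y)\le2^{13}\bar A,\qquad\min\{|e_x-e_y|,|e_{x'}-e_y|\}\ge t,\qquad|\langle a_x-a_{x'},n_y\rangle|\le12\epsilon .$$
The last is omitted if $t=0$. Since $3/32<3/16$, we can fix $y$ satisfying these conditions and (S6).

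Suppose $t>0$. Put $c=c_{xy}$, $c'=c_{x'y}$ and $\ell=|e_x-e_y|$. By (S3), $|c|<1$ and $|c'|<1$. Expanding the squared distances around $e_o$ gives
$$2(c'-c)=t^2\big(|a_x|^2-|a_{x'}|^2\big)-2t\,|e_y-e_o|\,\langle a_x-a_{x'},n_y\rangle .$$
Since $t\le\ell$ and $|e_y-e_o|\le2\ell$, we have $|c-c'|\le25\epsilon\ell^2$. For large $C_1$, Eq. (S3) then gives
$$\tau\equiv\frac{|c-c'|}{1-c^2}\le25R^2\epsilon\le\frac14 .$$
Every point between $c$ and $c'$ is thus at distance at least $(1-c^2)/4$ from $\pm1$. Taylor's formula and Lemma S1(i, ii) imply
$$|H(p_x,p_y,c)-H(p_x,p_y,c')|\le\tau\sqrt{2Nv_\omega(x,y)}+16\beta\tau^2 .$$

Next, (S5) and (S3) give $|p_x/p_{x'}-1|\le\delta t/R\le\delta\sqrt{1-c'^2}$. Lemma S1(iii), applied at $(p_{x'},p_y,c')$, yields
$$|H(p_x,p_y,c')-H(p_{x'},p_y,c')|\le\sqrt{\Omega\,v_\omega(x',y)}.$$
Add these two estimates, and use $\tau=O(k^{-1/2})$ and the definition of $A$. The result is
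$$|M_\omega(x,y)-M_\omega(x',y)|=O\big(\sqrt{\bar A}+1/k\big).$$
This also holds for $t=0$, where the left side vanishes.

At both pairs we have $|M_\omega-T|\le\sqrt A=O(\sqrt{\bar A})$. Comparison with (S6) gives
$$\frac1{8e\sqrt k}=O\big(\sqrt{\bar A}+1/k\big),$$
with an implied constant that does not depend on $C_1$. For large $C_1$ the term $1/k$ can be absorbed. Hence, for some $\gamma_1>0$ depending only on $\beta$,
$$B^2+3V_*+\frac{2N}{\Omega k}V_*\ge\frac{\gamma_1}k .$$
If $B^2\le\gamma_1/(2k)$, then either $V_*\ge\gamma_1/(12k)$ or $V_*\ge\gamma_1\Omega/(8N)$. Since $k=\Theta(\Lambda)$, this proves Theorem 3(a). ∎

## S4. Details on the optimal architectures

At gain one we always have $B\le2$ and $V_*\le1$. It therefore suffices to analyze the angle network for $\Omega\le N$ and the register network for large $Q$.

### A. Angle network

Fix a pair of inputs, and put $h=|x-y|^2/d$ and $D_\omega=1-g_\omega(x,y)$. Then $D_1=1-e^{-\varepsilon h}$. We can write
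$$z_\omega(x)-z_\omega(y)=\sqrt{2D_\omega}\,\xi_\omega$$
with independent standard Gaussian vectors $\xi_\omega$. The variables $Y_\omega=|\xi_\omega|^2/N$ have mean one and second moment $1+2/N$. A layer (1) with $\alpha_{\omega+1}^2=1/(2N)$ gives
$$D_{\omega+1}=1-\prod_{i=1}^N\cos^2\big(\sqrt{D_\omega/N}\,\xi_{\omega,i}\big)\le D_\omega Y_\omega.\tag{S7}$$
The two sides agree to first order in $D_\omega$. As $\varepsilon\to0$, the output kernel therefore converges almost surely to
$$g=\prod_{i=1}^N\cos^2\big(\sqrt{S/N}\,\xi_{\Omega-1,i}\big),\qquad S=hY_1\cdots Y_{\Omega-2}.$$

Put $X=SY_{\Omega-1}$. Then $\mathbb EX=h$ and $\operatorname{Var}X\le(1+2/N)^{\Omega-1}-1=O(\Omega/N)$. The inequality $|\cos^2u-e^{-u^2}|\le u^4/2$ gives
$$\mathbb E|g-e^{-X}|\le\frac{3\,\mathbb ES^2}{2N}=O(1/N).$$
Moreover, $|\mathbb Ee^{-X}-e^{-h}|\le\frac12\operatorname{Var}X$ and $\mathbb E(e^{-X}-e^{-h})^2\le\operatorname{Var}X$. Since $|g-e^{-X}|\le1$, both the bias and the variance of $g$ are $O(\Omega/N)$.

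There are finitely many pairs. By bounded convergence, a sufficiently small $\varepsilon$ gives $B,V_*=O(\Omega/N)$.

### B. Register network

When a layer carries the integer $s$, its neurons are independent Gaussians of variance $1+s/2^k\le2$. A decoding error requires $|Y-1|\ge2^{-k-2}$, where $NY$ is chi-squared with $N$ degrees of freedom.

We use the standard bound $\Pr[|Y-1|\ge u]\le2e^{-Nu^2/8}$ for $0<u<1$, together with $4^k\le\sqrt Q$. For two inputs and all layers, the probability of any error is at most
$$P_{\rm err}=4\Omega\exp\Big(-\frac N{128\sqrt Q}\Big)=4\,\Omega^{\,1-\sqrt Q/128}.$$
For large $Q$, this is at most $8\cdot2^{-\sqrt Q/128}=O(1/k)$.

In the absence of errors,
$$g_\Omega(x,y)=\frac1k\sum_{j=1}^k(-1)^{s_j(x)+s_j(y)},$$
where the $s_j$ are the parities computed by the first layer. The summands on the right are independent signs of mean $(e^{-1/d})^{|x-y|^2}=T(x,y)$. Thus $B\le2P_{\rm err}$ and $V_*\le1/k+4P_{\rm err}$, and both are $O(1/\Lambda)$.

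Choosing the better of the two networks proves Theorem 3(b). ∎

### C. Optimality of the constants in Theorem 1

In both examples below every layer is balanced, so $r=(\Omega-1)/N$.

For the first example, encode $x_1,x_2,x_3$ as $\cos\vartheta|0\rangle+\sin\vartheta|1\rangle$ with $\vartheta=0,\sqrt\varepsilon,2\sqrt\varepsilon$. Continue as a fidelity network, using (1) with $\alpha_\omega^2=1/(2N)$ in every later layer, including the last.

By (S7) and dominated convergence, the first two moments of $D_\Omega/\varepsilon$ converge as $\varepsilon\to0$. The limits are those of $Y_1\cdots Y_{\Omega-1}$ for the two adjacent pairs, and those of four times this product for the outer pair. Hence
$$\frac{\Delta}{\sqrt{\bar V}}\longrightarrow\frac3{\sqrt{(1+2/N)^{\Omega-1}-1}}\ge\frac3{\sqrt{e^{2r}-1}}.$$

For the second example, let the first ansatz choose one of the partitions $\{x_1,x_2\},\{x_3\}$ and $\{x_1\},\{x_2,x_3\}$ with equal probability, and write the class of the input on a qubit. Measure $\sqrt3\,I$ and $Z$, with $C_W^1=1/2$ and $C_b^1=1$. Then $g_1$ equals $1$ within a class and $1/2$ between classes.

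Continue with the layers of Sec. S2 B, taking $J=1$ and $\kappa_0=0$. As $b\to\infty$, the output kernel converges in probability to the indicator that two inputs share a class. Therefore $\Delta\to1/2$ and $\bar V\to1/4$, so $\Delta/\sqrt{\bar V}\to1$. ∎
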